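# Minimax Rates for Transfer Learning Conditional Diffusion Models and the Cost of a Frozen Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional diffusion model can be adapted from few samples when all tasks depend on the condition through one shared encoder. Cheng, Xie, Zhang and Zhang (2025) bounded the resulting total variation error under sub-Gaussian tails and a Lipschitz score. Under the same regularity assumptions, we improve their rates polynomially. Let $d_x,d_y,D_y$ be the dimensions of the data, the representation and the condition. Their term $m^{-1/(d_x+d_y+9)}$ in the target sample size $m$ becomes $m^{-2/(d_x+d_y+4)}+m^{-1/(d_y+2)}$. In meta-learning from $K$ source tasks with at least $m$ samples each, their term $K^{-1/(D_y+2)}$ becomes $K^{-1/D_y}$ if the encoder is frozen, and $(mK)^{-1/(D_y+2)}$ if it is refitted. We prove lower bounds that match these few-shot rates up to logarithmic factors. In particular, freezing the encoder can require polynomially more source tasks, even when the representation is shared exactly.

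## 1 Introduction

A conditional diffusion model (CDM) usually has two parts: an encoder that compresses the condition, and a score network, or *head*, that reads the code. When target data are scarce, the encoder is learned on related source tasks and only the head is trained on the target.

Cheng et al. (2025) analyzed this procedure with $K$ source tasks, $n$ samples per source task and $m$ target samples. Their main results, Theorems 4.2 and 4.3 of that paper, bound the total variation (TV) error of the generated law. The first assumes task diversity, and the second assumes that tasks are drawn from a meta distribution. Neither comes with a lower bound, which leaves the following question.

*What is the optimal error of transfer learning for CDMs, and can a frozen encoder attain it?*

We answer it, up to logarithms, in the few-shot regime $m\le n$. Throughout, write

$$
\kappa=\max\Big\{d_y,\frac{d_x+d_y}{2}\Big\},\qquad \rho(u)=u^{-\frac1{\kappa+2}}=\max\Big\{u^{-\frac{2}{d_x+d_y+4}},\,u^{-\frac1{d_y+2}}\Big\},\qquad N=\min\{m,n\}.
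$$

| Setting | Cheng et al. (2025) | This paper |
|---|---|---|
| Task diversity ($\nu\asymp1$, $\Delta=0$) | $N^{-\frac1{d_x+d_y+9}}+(nK)^{-\frac1{D_y+2}}$ | $\rho(N)+(nK)^{-\frac1{D_y+2}}$ |
| Meta-learning, frozen encoder | $N^{-\frac1{d_x+d_y+9}}+K^{-\frac1{D_y+2}}$ | $\rho(N)+K^{-\frac1{D_y}}$ |
| Meta-learning, refitted encoder | not treated | $\rho(N)+(NK)^{-\frac1{D_y+2}}$ |
| Target data only | $m^{-\frac1{d_x+D_y+9}}$ | $\rho(m)+m^{-\frac1{D_y+2}}$ |

**Table 1.** TV error up to logarithms. Theorem 4.4 gives matching lower bounds for $m\le n$.

Our contributions are the following.

- In Section 3, we prove two bounds for generalization across tasks. A multiscale argument gives the rate $K^{-1/D_y}$ for frozen encoders (Proposition 3.3). Refitting the encoder replaces the number of tasks $K$ by the number of samples $NK$ (Proposition 3.4).
- In Section 4, we construct ReLU heads with integrated squared error $\widetilde O(\varepsilon^2)$ and size $\widetilde O(\varepsilon^{-\kappa})$ (Theorem 4.1). The construction of Cheng et al. has size $\widetilde O(\varepsilon^{-(d_x+d_y+7)})$ at their stopping time. This yields the upper bounds in Table 1 (Theorems 4.2 and 4.3).
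- In Theorem 4.4, we prove minimax lower bounds in both settings, and a separate lower bound for frozen encoders with Lipschitz heads.

### 1.1 Related Works

**Score Approximation and Distribution Estimation.** Oko et al. (2023) proved nearly minimax rates for unconditional diffusion models. Wibisono et al. (2024) found the optimal rate for estimating a Lipschitz score. Fu et al. (2024) and Tang et al. (2025) treat conditional models with Hölder densities, and Li et al. (2022) give minimax rates for conditional density estimation in TV. Letting the resolution of the network depend on the noise level goes back to Oko et al. and Tang et al. Gao and Jiao (2026) approximate unconditional scores through local analyticity, and our Lemma B.1 adapts their argument.

**Transfer Learning and Meta-Learning Theory.** The meta-distribution model is due to Baxter (2000); see also Maurer et al. (2016). Task diversity comes from Tripuraneni et al. (2020). Our refitting procedure uses the reduction from meta-learning to multitask learning of Aliakbarpour et al. (2024), followed by standard confidence boosting. Chua et al. (2021) separate frozen from fine-tuned representations when tasks share a representation only approximately.

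**Transfer for Generative Models.** The closest work is Cheng et al. (2025), whose model and two-phase analysis we build on. Tian and Shen (2024) obtain upper bounds under a shared embedding, for densities with a Hölder ratio to a Gaussian that is bounded below. Huang and Huang (2026) study flow matching and show that adaptation beats freezing when the source representation discards information that the target needs. Our separation holds with an exactly shared representation and for every pre-training algorithm.

## 2 Preliminaries and Problem Setup

**Notations.** We assume $1\le d_y\le D_y$ and $m\ge2$, and fix a confidence level $\delta\in(0,1/2]$. Put $\mathfrak n=8mnK/\delta$ and $\Lambda=\log\mathfrak n$. Constants $c,C>0$ depend only on the dimensions and on the constants in Assumptions 3.1–3.3. We write $\widetilde O(a)$ for a quantity at most $C\Lambda^Ca$. The norm $\|\cdot\|$ is Euclidean, $\varphi$ is the standard Gaussian density, $e_1$ is the first basis vector, and $\wedge,\vee$ denote minimum and maximum.

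### 2.1 Conditional Diffusion Models

A task is a law $\mathbb P$ of $(x,y)\in\mathbb R^{d_x}\times[0,1]^{D_y}$ with conditional density $p(x|y)$. The Ornstein–Uhlenbeck kernel is $\phi_t(\cdot|x)=\mathcal N(\alpha_tx,\sigma_t^2I)$, where $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. It turns $p(\cdot|y)$ into $p_t(\cdot|y)$. For a score model $s$, define

$$
\ell(x,y,s)=\int_{T_0}^T\mathbb E_{x_t\sim\phi_t(\cdot|x)}\|s(x_t,y,t)-\nabla\log\phi_t(x_t|x)\|^2\,dt,
$$

$$
L^{\mathbb P}(s)=\int_{T_0}^T\mathbb E\|s(x_t,y,t)-\nabla\log p_t(x_t|y)\|^2\,dt.
$$

The difference $\mathbb E_{\mathbb P}\,\ell(x,y,s)-L^{\mathbb P}(s)$ does not depend on $s$ (Vincent, 2011). Cheng et al. divide both losses by $T-T_0$, which only changes logarithmic factors.

Given $\widehat s$, the generated law $\widehat{\mathbb P}(\cdot|y)$ is that of $X_{T-T_0}$, where

$$
dX_t=\big(X_t+2\widehat s(X_t,y,T-t)\big)dt+\sqrt2\,dW_t,\qquad X_0\sim\mathcal N(0,I).
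$$

### 2.2 Transfer through a Shared Encoder

We observe $n$ independent samples from each source task $\mathbb P^1,\dots,\mathbb P^K$ and $m$ from the target $\mathbb P^0$. In *transfer learning* the tasks are fixed. In *meta-learning* they are drawn independently from a law $\mathbb P_{\rm meta}$.

For a head $f$ and an encoder $h$, let $s_{f,h}(x,y,t)=f(x,h(y),t)$. Pre-training and fine-tuning solve

$$
(\widehat f^1,\dots,\widehat f^K,\widehat h)\in\arg\min_{f^k\in\mathcal F,\,h\in\mathcal H}\sum_{k=1}^K\sum_{i=1}^n\ell(x_i^k,y_i^k,s_{f^k,h}),\tag{2.1}
$$

$$
\widehat f^0\in\arg\min_{f\in\mathcal F^0}\sum_{i=1}^m\ell(x_i^0,y_i^0,s_{f,\widehat h}).\tag{2.2}
$$

The error of an estimator is

$$
\mathrm{Err}=\mathbb E_{y\sim\mathbb P^0}\,\mathrm{TV}\big(\widehat{\mathbb P}(\cdot|y),\mathbb P^0(\cdot|y)\big).
$$

We write $\mathbb E_0$ for expectation given the source tasks and their samples. In meta-learning it includes the draw of $\mathbb P^0$.

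### 2.3 ReLU Network Families

Set

$$
T=\Lambda,\qquad R=C_R\sqrt\Lambda,\qquad M=C_MR,\qquad \gamma=C_\gamma R^2,\qquad \Gamma=\gamma\sqrt T.
$$

Let $\mathrm{NN}(S)$ consist of the ReLU networks with depth at most $\Lambda^{C_0}$, width and number of nonzero parameters at most $\Lambda^{C_0}S$, and parameters bounded by $\mathfrak n^{C_0}$. The constants $C_R,C_M,C_\gamma,C_0$ are chosen large, in this order. For $T_0,\varepsilon,\eta\in[1/\mathfrak n,1]$ we use four classes.

- $\mathrm{Lip}$ contains all measurable $g:\mathbb R^{d_x}\times[0,1]^{d_y}\times[T_0,T]\to\mathbb R^{d_x}$ with $\|g(x,w,t)-g(x,w',t)\|\le\gamma\|w-w'\|_\infty$ whenever $\|x\|_\infty\le R$.
- $\mathcal F_\varepsilon^+$ contains the heads with values in $[-M,M]^{d_x}$ that clip $x$ to $[-R,R]^{d_x}$ and then apply a network in $\mathrm{NN}(\varepsilon^{-\kappa})$.
- $\mathcal F_\varepsilon=\mathcal F_\varepsilon^+\cap\mathrm{Lip}$. Because of the clipping, its members are $\gamma$-Lipschitz in $w$ for every $x$.
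- $\mathcal H_\eta$ contains the maps $[0,1]^{D_y}\to[0,1]^{d_y}$ in $\mathrm{NN}(\eta^{-D_y})$ whose coordinates are $L$-Lipschitz for the $\ell_1$ norm, with $L$ as in Assumption 3.2.

The network classes are compact in the supremum norm, so measurable minimizers in (2.1) and (2.2) exist.

## 3 Guarantees for the Transferred Score Matching Error

Every task satisfies the following assumptions of Cheng et al., with common constants and a common $h_*$.

**Assumption 3.1 (Tails).** $p(x|y)\le C_1\exp(-C_2\|x\|^2)$.

**Assumption 3.2 (Shared representation).** There is an $L$-Lipschitz map $h_*:[0,1]^{D_y}\to[0,1]^{d_y}$ such that $p(x|y)=p(x;h_*(y))$, for a positive task-dependent $C^2$ function $p(x;w)$.

**Assumption 3.3 (Lipschitz score).** The function $\nabla_x\log p(x;w)$ is $L$-Lipschitz in $x$ and in $w$, and has norm at most $B$ at $x=0$.

The marginal law of $y$ may vary across tasks. Cheng et al. also ask for a $C^2$ joint density. Our upper bounds do not need this, and our hard instances satisfy it.

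### 3.1 Regularity along the Forward Process

Let $\mathcal W=h_*([0,1]^{D_y})$ and $f_*(x,w,t)=\nabla_x\log p_t(x;w)$.

**Lemma 3.1.** For all $x$, all $t>0$ and all $w,w'\in\mathcal W$,

$$
\|f_*(x,w,t)\|\le C(1+\|x\|),\qquad \|f_*(x,w,t)-f_*(x,w',t)\|\le C(1+\|x\|^2)\|w-w'\|.
$$

This is a variant of Lemma 3.1 of Cheng et al. The proof, in Appendix A.1, uses no bound on $\nabla_w\log p$.

### 3.2 Results with Task Diversity

For a class of heads $\mathcal G$, put $\mathcal L_{\mathcal G}(\mathbb P,h)=\inf_{f\in\mathcal G}L^{\mathbb P}(s_{f,h})$.

**Definition 3.1 (Task diversity; Cheng et al., 2025).** Let $\nu\in(0,1]$ and $\Delta\ge0$. The sources are $(\nu,\Delta)$-diverse over $\mathbb P^0$ given $(\mathcal G,\mathcal H)$ if every $h\in\mathcal H$ satisfies

$$
\mathcal L_{\mathcal G}(\mathbb P^0,h)\le\frac1{\nu K}\sum_{k=1}^K\mathcal L_{\mathcal G}(\mathbb P^k,h)+\Delta.
$$

This condition links the following two oracle inequalities. They parallel Propositions 3.2 and 3.3 of Cheng et al., and Appendix A.2 gives a short proof for our classes.

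**Proposition 3.2 (The two phases).**

(a) Let $\mathcal F^0$ be $\mathcal F_\varepsilon$ or $\mathcal F^+_\varepsilon$. Conditionally on $\widehat h$ and $\mathbb P^0$,

$$
\mathbb E\,L^{\mathbb P^0}(s_{\widehat f^0,\widehat h})\le3\mathcal L_{\mathcal F^0}(\mathbb P^0,\widehat h)+\widetilde O(\varepsilon^{-\kappa}/m).
$$

(b) Let $\mathcal F=\mathcal F_\varepsilon$ and $\mathcal H=\mathcal H_\eta$. Given the source tasks, the following holds both in expectation and with probability at least $1-\delta/2$:

$$
\frac1K\sum_kL^{\mathbb P^k}(s_{\widehat f^k,\widehat h})\le\inf_{h\in\mathcal H}\frac3K\sum_k\mathcal L_{\mathcal F}(\mathbb P^k,h)+\widetilde O\Big(\frac{\varepsilon^{-\kappa}}n+\frac{\eta^{-D_y}}{nK}\Big).
$$

### 3.3 Results without Task Diversity

In this subsection the tasks are drawn from $\mathbb P_{\rm meta}$, with $\mathcal F=\mathcal F_\varepsilon$ and $\mathcal H=\mathcal H_\eta$. The TV error is governed by the square root of $\mathcal L_{\mathcal F}$. We bound each level set of this square root using a net of encoders at the corresponding scale.

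**Proposition 3.3 (Frozen encoder).** With probability at least $1-\delta/2$, every $h\in\mathcal H$ satisfies

$$
\mathbb E_{\mathbb P\sim\mathbb P_{\rm meta}}\big[1\wedge\mathcal L_{\mathcal F}(\mathbb P,h)^{1/2}\big]\le\frac8K\sum_{k=1}^K\mathcal L_{\mathcal F}(\mathbb P^k,h)^{1/2}+\widetilde O(K^{-1/D_y}).
$$

A faster rate is possible if the target sample may change the encoder.

**Refitting procedure.** Let $J=\lceil\log_2(1/\delta)\rceil$ and $N'=n\wedge\lfloor m/2\rfloor$.

1. Form $J$ disjoint, possibly empty, batches of $\lfloor K/J\rfloor$ source tasks.
2. Insert the target at a uniformly random position in each batch. Solve (2.1) on that batch with the first $N'$ samples of each task. Let $\widehat s_j$ be the score model that batch $j$ fits to the target.
3. Return the model $\widehat s\in\{\widehat s_1,\dots,\widehat s_J\}$ with the smallest empirical loss on the last $\lceil m/2\rceil$ target samples.

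**Proposition 3.4 (Refitted encoder).** Suppose some $h^\circ\in\mathcal H$ has $\mathcal L_{\mathcal F}(\mathbb P,h^\circ)\le a$ for every task $\mathbb P$. With probability at least $1-\delta$,

$$
\mathbb E_0\,L^{\mathbb P^0}(\widehat s)=\widetilde O\Big(a+\frac{\varepsilon^{-\kappa}}N+\frac{\eta^{-D_y}}{NK}\Big).
$$

Both propositions are proved in Appendix A.3.

## 4 End-to-End Distribution Estimation at the Minimax Rate

### 4.1 Approximation by Score Networks

**Theorem 4.1 (Approximation).** Let $\varepsilon\le T_0$.

(a) There is $h^\circ\in\mathcal H_\eta$ such that $\mathcal L_{\mathcal F_\varepsilon}(\mathbb P,h^\circ)=\widetilde O(\varepsilon^2+\eta^2)$ for every task $\mathbb P$.

(b) For every task $\mathbb P$ and every measurable $h:[0,1]^{D_y}\to[0,1]^{d_y}$,

$$
\mathcal L_{\mathcal F_\varepsilon^+}(\mathbb P,h)\le C\mathcal L_{\rm Lip}(\mathbb P,h)+\widetilde O(\varepsilon^2).
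$$

The proof is in Appendix B.1. The exponent $\kappa$ arises as follows. At times of order $t\le1$, a pointwise error $\varepsilon/\sqrt t$ is affordable, so a mesh of that size suffices in $w$. In $x$, the score is analytic at scale about $\sqrt t$. The number of cells is therefore about $t^{-d_x/2}(\sqrt t/\varepsilon)^{d_y}$, whose maximum over $t\in[\varepsilon,1]$ is $\varepsilon^{-\kappa}$. The finest meshes in $x$ and in $w$ are never needed at the same time.

Part (b) says that networks of this size compete with all Lipschitz heads, even on top of a wrong encoder. It lets the two phases use different network sizes.

### 4.2 Upper Bounds on the Distribution Estimation Error

**Theorem 4.2 (Transfer learning).** Take $T_0=\rho(N)$ and $\eta=(nK)^{-1/(D_y+2)}$, and let $\mathcal F=\mathcal F_{\rho(n)}$, $\mathcal F^0=\mathcal F^+_{\rho(N)}$ and $\mathcal H=\mathcal H_\eta$. Suppose the sources are $(\nu,\Delta)$-diverse over $\mathbb P^0$ given $(\mathcal G,\mathcal H)$, for some class $\mathcal F\subseteq\mathcal G\subseteq\mathrm{Lip}$. With probability at least $1-\delta$, the estimator (2.1)–(2.2) satisfies

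$$
\mathbb E_0\,\mathrm{Err}=\widetilde O\Big(\rho(m)+\nu^{-1/2}\big[\rho(n)+(nK)^{-\frac1{D_y+2}}\big]+\sqrt\Delta\Big).
$$

Without source data, solving (2.1) on the target alone with $T_0=\varepsilon=\rho(m)$ and $\eta=m^{-1/(D_y+2)}$ gives $\mathbb E\,\mathrm{Err}=\widetilde O(\rho(m)+m^{-1/(D_y+2)})$.

**Remark 1.** Cheng et al. use one head class for pre-training, fine-tuning and diversity. We can do the same by taking $\mathcal F^0=\mathcal F=\mathcal G=\mathcal F_\varepsilon$ with $T_0=\varepsilon=\rho((m/\nu)\wedge n)$. The bound is then

$$
\widetilde O\Big(\nu^{-1/2}\big[\rho((m/\nu)\wedge n)+(nK)^{-\frac1{D_y+2}}\big]+\sqrt\Delta\Big).
$$

Up to logarithms, this is their Theorem 4.2 with $d_x+d_y+9$ replaced by $\kappa+2$. As in that theorem, diversity refers to the classes and time interval in use.

**Theorem 4.3 (Meta-learning).** Take $T_0=\rho(N)$, $\mathcal F^0=\mathcal F=\mathcal F_{\rho(N)}$ and $\mathcal H=\mathcal H_\eta$ with $\eta=(NK)^{-1/(D_y+2)}$. Each of the following holds with probability at least $1-\delta$.

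(a) The frozen estimator (2.1)–(2.2) satisfies

$$
\mathbb E_0\,\mathrm{Err}=\widetilde O\big(\rho(N)+K^{-\frac1{D_y}}\big).
$$

(b) The refitting procedure satisfies

$$
\mathbb E_0\,\mathrm{Err}=\widetilde O\big(\rho(N)+(NK)^{-\frac1{D_y+2}}\big).
$$

The proofs are in Appendix B.2. Taking $\delta=1/m$ gives the same bounds in expectation.

**Comparison with Existing Rates.** Suppose $h_*$ were known. Smoothness of order two in $x$ and one in $w$ corresponds to the rate $m^{-1/(2+d_x/2+d_y)}$ of Li et al. (2022) and Tang et al. (2025). The rate $\rho(m)$ is faster in every dimension, because Assumption 3.3 also controls the mixed derivative. Fu et al. (2024) and Tian and Shen (2024) reach $m^{-2/(d_x+d_y+4)}$ by assuming two bounded derivatives in $w$ as well, and a density comparable to a Gaussian. Neither condition follows from Assumptions 3.1–3.3. By the next theorem, their rate is unattainable here when $d_y>d_x$.

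### 4.3 Minimax Lower Bounds

Call an estimator *$\Gamma'$-frozen* if it has the form $\widehat{\mathbb P}(\cdot|y)=\widehat\pi(\cdot|\widehat h(y))$, where

- $\widehat h:[0,1]^{D_y}\to[0,1]^{d_y}$ is any measurable map computed from the source samples;
- $\widehat\pi$ may depend on all samples, and $\mathrm{TV}(\widehat\pi(\cdot|v),\widehat\pi(\cdot|v'))\le\Gamma'\|v-v'\|_\infty$ for all $v,v'$.

The estimator of Theorem 4.3(a) is $\Gamma$-frozen by Lemma B.2, and $\Gamma=\widetilde O(1)$.

**Theorem 4.4 (Lower bounds).** Let $C_1,B\ge1$, $C_2\le1/4$ and $L\ge4$. All tasks below satisfy Assumptions 3.1–3.3, and estimators may be randomized.

(a) Let $m\le n$, $K\ge d_y$ and $\Delta\ge0$. For every estimator there are tasks, $(1,\Delta)$-diverse given $\mathrm{Lip}$ and the class of all measurable encoders, on which

$$
\mathbb E\,\mathrm{Err}\ge c\Big[\rho(m)+(nK)^{-\frac1{D_y+2}}+\big(\sqrt\Delta\wedge m^{-\frac1{D_y+2}}\big)\Big].
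$$

(b) For all $m,n,K$ and every estimator, there is a meta distribution on which

$$
\mathbb E\,\mathrm{Err}\ge c\Big[\rho(m)+(mK)^{-\frac1{D_y+2}}\Big].
$$

(c) Let $D_y>d_y$ and $\Gamma'\ge1$. For all $m,n,K$ and every $\Gamma'$-frozen estimator, there is a meta distribution on which

$$
\mathbb E\,\mathrm{Err}\ge c\,(\Gamma')^{-d_y}K^{-\frac1{D_y}}.
$$

The proof is in Appendix B.3. For constant $\nu$, the better of the two estimators in Theorem 4.2 matches (a). For $m\le n$, Theorem 4.3(b) matches (b), and Theorem 4.3(a) matches (b) and (c) together.

**Consequences.** Transfer can improve the worst-case exponent in $m$ exactly when $D_y>\kappa$. In that case, let $m\le n$ and let $\epsilon=\rho(m)$ be the error achievable with a known encoder. Up to logarithms, reaching this error in meta-learning takes

$$
K\asymp\epsilon^{-(D_y-\kappa)}\ \text{ tasks with refitting},\qquad K\asymp\epsilon^{-D_y}\ \text{ tasks with freezing}.
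$$

Moreover, raising $n$ beyond $m$ does not improve the minimax meta-learning rate.

## 5 Conclusion and Discussion

We determined the few-shot minimax rates, up to logarithms, in the model of Cheng et al. (2025), and quantified the cost of freezing the encoder. Their applications to amortized inference and behavior cloning are derived from TV bounds, so the new bounds can be substituted there.

Several limitations remain. We do not claim optimality for $m>n$ or as $\nu\to0$, and we have not tracked powers of logarithms. Refitting needs the source samples at adaptation time. The lower bounds in $K$ for meta-learning use task-dependent marginals of $y$. The bound for freezing also uses the output dimension $d_y$ and the Lipschitz head. Finally, as in the earlier work, we analyze exact empirical minimizers and continuous-time sampling.

## References

- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman (2024). Metalearning with very few samples per task. arXiv:2312.13978.
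- J. Baxter (2000). A model of inductive bias learning. *JAIR* 12.
- M. Chen, H. Jiang, W. Liao, T. Zhao (2022). Nonparametric regression on low-dimensional manifolds using deep ReLU networks. *Information and Inference* 11.
- Z. Cheng, T. Xie, S. Zhang, C. Zhang (2025). Provable sample-efficient transfer learning conditional diffusion models via representation learning. *NeurIPS*; arXiv:2502.04491.
- K. Chua, Q. Lei, J. D. Lee (2021). How fine-tuning allows for effective meta-learning. arXiv:2105.02221.
- H. Fu, Z. Yang, M. Wang, M. Chen (2024). Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968.
- Y. Gao, Y. Jiao (2026). Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.
- Y. Huang, J. Huang (2026). Knowledge transfer for conditional flow matching: frozen estimation and adaptation. arXiv:2611.15150.
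- A. N. Kolmogorov, V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- M. Li, M. Neykov, S. Balakrishnan (2022). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.
- A. Maurer, M. Pontil, B. Romera-Paredes (2016). The benefit of multitask representation learning. *JMLR* 17.
- E. J. McShane (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- K. Oko, S. Akiyama, T. Suzuki (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- R. Tang, L. Lin, Y. Yang (2025). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.
- X. Tian, X. Shen (2024). Enhancing accuracy in generative models via knowledge transfer. arXiv:2405.16837.
- N. Tripuraneni, M. I. Jordan, C. Jin (2020). On the theory of transfer learning: the importance of task diversity. *NeurIPS*.
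- P. Vincent (2011). A connection between score matching and denoising autoencoders. *Neural Computation* 23.
- A. Wibisono, Y. Wu, K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

## A Proofs in Section 3

### A.1 Preliminaries

Call a function $q$ *regular* if

$$
A^{-1}e^{-A\|x\|^2}\le q(x)\le Ae^{-\|x\|^2/A}.
$$

We fix $A\ge1$ so that every $p(\cdot|y)$ is regular. The upper bound is Assumption 3.1. That assumption also puts half the mass in a ball of constant radius, so $p(x_1|y)\ge c$ at some point $x_1$ of the ball. Integrating $\|\nabla\log p(x|y)\|\le B+L\|x\|$ from $x_1$ gives the lower bound. Mixtures and weighted geometric means of regular functions are regular.

For regular $q$, let $q_t(x)=\int\phi_t(x|x_0)q(x_0)\,dx_0$. Under $\mathbb E_{x,t}$, let $X_0$ have density $\phi_t(x|x_0)q(x_0)/q_t(x)$, and put $Z=(x-\alpha_tX_0)/\sigma_t$.

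**Lemma A.1.** For regular $q$ and all $x$ and $t>0$,

$$
\mathbb E_{x,t}\exp\Big(\frac{\|Z\|^2}4+\frac{\|X_0\|^2}{2A}\Big)\le e^{C(1+\|x\|^2)}.
$$

*Proof.* Comparing $q$ with Gaussian densities gives, uniformly in $t$,

$$
ce^{-C\|x\|^2}\le q_t(x)\le Ce^{-c\|x\|^2}.\tag{A.1}
$$

The expectation multiplied by $q_t(x)$ is at most

$$
C\int\mathcal N(x;\alpha_tx_0,2\sigma_t^2I)\,\mathcal N(x_0;0,AI)\,dx_0.
$$

The integral is a Gaussian density with variance $A\alpha_t^2+2\sigma_t^2\ge1$, so it is at most 1. ∎

*Proof of Lemma 3.1.* Let $q$ be regular with an $L$-Lipschitz score. Differentiation and integration by parts give

$$
\nabla\log q_t(x)=\sigma_t^{-2}\,\mathbb E_{x,t}[\alpha_tX_0-x]=\alpha_t^{-1}\,\mathbb E_{x,t}\nabla\log q(X_0).
$$

Averaging the two expressions with weights $\sigma_t^2$ and $\alpha_t^2$ yields

$$
\nabla\log q_t(x)=-x+\alpha_t\,\mathbb E_{x,t}G(X_0),\qquad G(x_0)=x_0+\nabla\log q(x_0).\tag{A.2}
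$$

Lemma A.1 and Jensen's inequality give $\mathbb E_{x,t}\|X_0\|^2\le C(1+\|x\|^2)$. This proves the first bound.

For the second, let $u=\log p(\cdot;w')-\log p(\cdot;w)$, so that $\|\nabla u\|\le L\|w-w'\|$. For $s\in[0,1]$, the function $q=p(\cdot;w)e^{su}$ is regular and its $G$ is $(L+1)$-Lipschitz. The derivative of (A.2) in $s$ is

$$
\alpha_t\big(\mathbb E_{x,t}\nabla u(X_0)+\mathrm{Cov}_{x,t}(G(X_0),u(X_0))\big).
$$

By Cauchy–Schwarz, the covariance has norm at most $(L+1)L\|w-w'\|\,\mathbb E_{x,t}\|X_0\|^2$. Integrate over $s$. ∎

### A.2 Proofs for Transfer Learning

If $s$ takes values in $[-M,M]^{d_x}$, then

$$
0\le\ell(x,y,s)\le b:=2d_xM^2T+2d_x\int_{T_0}^T\sigma_t^{-2}\,dt=\widetilde O(1).
$$

**Lemma A.2.** Fix finitely many tasks with equal sample sizes and $n'$ samples in total. Let $\mathcal S$ be a class of tuples of such score models, one model per task. Suppose $\mathcal S$ has a $1/n'$-net of size $\mathcal N$ in the supremum norm. Let $\bar L$ be the average of $L^{\mathbb P}$ over tasks. For $v>0$, with probability at least $1-e^{-v}$, an empirical minimizer $\widehat{\mathbf s}$ satisfies

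$$
\bar L(\widehat{\mathbf s})\le3\inf_{\mathcal S}\bar L+\frac{Cb(1+\log\mathcal N+v)}{n'}.
$$

The same bound with $v=1$ holds in expectation.

*Proof.* For two models, put $d(x,y)^2=\int_{T_0}^T\mathbb E_{x_t|x}\|s-s'\|^2dt$. Since $\sqrt\ell$ is an $L^2$ distance,

$$
|\ell(x,y,s)-\ell(x,y,s')|\le2\sqrt b\,d(x,y),\qquad \mathbb E_{\mathbb P}\,d^2\le2L^{\mathbb P}(s)+2L^{\mathbb P}(s').\tag{A.3}
$$

Fix $\mathbf s^\circ$ with $\bar L(\mathbf s^\circ)\le\inf\bar L+b/n'$. The loss differences between $\mathbf s$ and $\mathbf s^\circ$ are independent and bounded by $b$. By (A.3), their average second moment is at most $8b(\bar L(\mathbf s)+\bar L(\mathbf s^\circ))$.

Let $\widehat\ell$ be the average empirical loss and $u=v+\log\mathcal N$. By Bernstein's inequality, with probability at least $1-e^{-v}$ every net point satisfies

$$
\bar L(\mathbf s)-\bar L(\mathbf s^\circ)\le\widehat\ell(\mathbf s)-\widehat\ell(\mathbf s^\circ)+\sqrt{\frac{16bu(\bar L(\mathbf s)+\bar L(\mathbf s^\circ))}{n'}}+\frac{2bu}{n'}.
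$$

The square root is at most $(\bar L(\mathbf s)+\bar L(\mathbf s^\circ))/2+8bu/n'$. Hence

$$
\bar L(\mathbf s)\le3\bar L(\mathbf s^\circ)+2\big(\widehat\ell(\mathbf s)-\widehat\ell(\mathbf s^\circ)\big)+20bu/n'.
$$

By (A.3), moving from $\widehat{\mathbf s}$ to its nearest net point changes $\widehat\ell$ and $\bar L$ by at most $2b/n'$. Since $\widehat\ell(\widehat{\mathbf s})\le\widehat\ell(\mathbf s^\circ)$, the first claim follows. Integrating the tail gives the second. ∎

*Proof of Proposition 3.2.* We use the standard covering bound (Chen et al., 2022; restated as Lemma B.3 of Cheng et al., 2025). ReLU networks with depth $L'$, width $W'$ and $S'$ nonzero parameters bounded by $B'\ge1$ have, on a cube of radius $R'\ge1$, log covering number at most $CS'L'\log(L'W'B'R'/u)$ at small radius $u$.

At radius $\mathfrak n^{-C}$, this is $\widetilde O(\varepsilon^{-\kappa})$ for either head class and $\widetilde O(\eta^{-D_y})$ for $\mathcal H_\eta$. Part (a) now follows from Lemma A.2.

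For heads in $\mathcal F_\varepsilon$ we have $\|s_{f,h}-s_{f',h'}\|_\infty\le\|f-f'\|_\infty+\gamma\|h-h'\|_\infty$. The class in (2.1) therefore has $\log\mathcal N=\widetilde O(K\varepsilon^{-\kappa}+\eta^{-D_y})$, which gives (b). ∎

### A.3 Proofs for Meta-Learning

*Proof of Proposition 3.3.* Put $r(\mathbb P,h)=\mathcal L_{\mathcal F}(\mathbb P,h)^{1/2}$. The triangle inequality in $L^2$ gives

$$
|r(\mathbb P,h)-r(\mathbb P,h')|\le\Gamma\|h-h'\|_\infty.\tag{A.4}
$$

Let $j_0=\lceil\log_2(2K)\rceil$ and $\mathcal U=\{2^{-1},\dots,2^{-j_0}\}$. Bounded Lipschitz functions on $[0,1]^{D_y}$ have supremum-norm entropy $O(u^{-D_y})$ at radius $u$ (Kolmogorov and Tikhomirov, 1959). So for each $u\in\mathcal U$, the class $\mathcal H$ has a $u/(4\Gamma)$-net of log cardinality at most $C(\Gamma/u)^{D_y}$.

Let $\mathbb P_K$ be the empirical law of the source tasks. For a fixed set $E$ of tasks, the multiplicative Chernoff bound gives $\mathbb P_{\rm meta}(E)\le2\mathbb P_K(E)+8v/K$ with probability at least $1-e^{-v}$. Apply this to the sets $\{r(\cdot,h')>3u/4\}$, with a union bound over $u\in\mathcal U$ and the net points $h'$. By (A.4), with probability at least $1-\delta/2$, all $h\in\mathcal H$ and $u\in\mathcal U$ satisfy

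$$
\mathbb P_{\rm meta}\big(r(\cdot,h)>u\big)\le2\mathbb P_K\big(r(\cdot,h)>u/2\big)+\Big(1\wedge\frac{C(\Gamma/u)^{D_y}}K\Big)+\frac{C\Lambda}K.
$$

Since $1\wedge z\le z^{1/D_y}$, the middle term is at most $C\Gamma K^{-1/D_y}/u$. Multiply by $u$ and sum over $\mathcal U$. The claim follows from the elementary inequalities

$$
1\wedge r\le2^{-j_0}+\sum_{u\in\mathcal U}u\,\mathbf 1\{r>u\},\qquad \sum_{u\in\mathcal U}u\,\mathbf 1\{r>u/2\}\le4r.\qquad∎
$$

*Proof of Proposition 3.4.* Fix a batch $j$. After the insertion, its pairs of task and sample are i.i.d. and independent of the position of the target. The expected loss on the target thus equals the expected average loss over the batch.

The enlarged batch has at least $K/J$ tasks, with $N'\ge N/3$ samples each. Since $J\le C\Lambda$, Proposition 3.2(b) gives

$$
\mathbb E\,L^{\mathbb P^0}(\widehat s_j)\le a':=\widetilde O\Big(a+\frac{\varepsilon^{-\kappa}}N+\frac{\eta^{-D_y}}{NK}\Big).
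$$

The variables $\mathbb E_0L^{\mathbb P^0}(\widehat s_j)$ depend on disjoint batches, so they are independent. By Markov's inequality, one of them is at most $2a'$ with probability at least $1-2^{-J}\ge1-\delta$.

Finally, apply Lemma A.2 to the held-out target samples, conditionally on $\mathbb P^0$ and the candidates. This gives

$$
\mathbb E_0L^{\mathbb P^0}(\widehat s)\le3\min_j\mathbb E_0L^{\mathbb P^0}(\widehat s_j)+\widetilde O(1/m).\qquad∎
$$

## B Proofs in Section 4

### B.1 Proofs of Network Approximation

Let $\Omega=[-R,R]^{d_x}\times[T_0,T]$ and $\theta=c_\theta/R^2$, for a small constant $c_\theta$. For $z=(x_z,t_z)\in\Omega$, put $\tau=t_z\wedge1$ and

$$
\zeta_z(x,t)=\Big(\frac{x-x_z}{\theta\sqrt\tau},\ \frac{t-t_z}{\theta\tau}\Big).
$$

We say that $z$ is *near* $(x,t)$ if $\|\zeta_z(x,t)\|_\infty\le1/2$. The next lemma follows the posterior reweighting argument of Gao and Jiao (2026, Theorem 3.1).

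**Lemma B.1.** For every regular $q$ and $z\in\Omega$, there is a ReLU network $\Phi_{z,q}$ of depth and size $\widetilde O(1)$, with parameters bounded by $\mathfrak n^C$, such that

$$
\|\Phi_{z,q}(x,t)-\nabla\log q_t(x)\|_\infty\le1/\mathfrak n\quad\text{whenever $z$ is near $(x,t)$.}
$$

*Proof.* Take $\mathbb E$ and $Z$ from Appendix A.1 at the point $z$, and write $\sigma=\sigma_{t_z}\asymp\sqrt\tau$. For complex $(x,t)$ with $\|\zeta_z\|_\infty<1$, set

$$
a=e^{-(t-t_z)},\qquad \beta=\frac{\sigma^2}{1-e^{-2t}},\qquad v=\frac{x-ax_z}\sigma,\qquad U=\frac{\|Z\|^2}2-\frac\beta2\sum_i(v_i+aZ_i)^2.
$$

Since $x-\alpha_tX_0=\sigma(v+aZ)$, for real $(x,t)$ we have

$$
\nabla\log q_t(x)=-\frac\beta\sigma\,\frac{\mathbb E[(v+aZ)e^U]}{\mathbb E\,e^U}.\tag{B.1}
$$

On the polydisc, $|a-1|\le C\theta\tau$, $|\beta-1|\le C\theta$ and $\|v\|\le C\theta R$. Therefore $|U|\le Cc_\theta Y$, where $Y=1+\|Z\|^2/R^2$. Lemma A.1 and Jensen's inequality give $\mathbb Ee^{Y/4}\le C$. For small $c_\theta$ it follows that

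$$
|\mathbb Ee^U-1|\le\mathbb E\big[|U|e^{|U|}\big]\le\tfrac12,\qquad \mathbb E\big[\|v+aZ\|e^{|U|}\big]\le CR.
$$

By dominated convergence, the right side of (B.1) is holomorphic in $\zeta_z$ on the unit polydisc. It is bounded there by $H=CR/\sqrt\tau\le\mathfrak n^C$.

By Cauchy's estimate, its Taylor coefficients are at most $H$. Keeping degrees below $k$ in each variable leaves an error of at most $CH2^{-k}$ on $\|\zeta_z\|_\infty\le1/2$. Take $k=\lceil C\Lambda\rceil$, which leaves $\widetilde O(1)$ monomials.

Multiplication on $[-1,1]^2$ can be computed to accuracy $u$ by a ReLU network with bounded parameters and with depth and size $O(\log(1/u))$ (Yarotsky, 2017, Proposition 3 and its construction). Iterate this with $u=\mathfrak n^{-C}$, clipping partial products to $[-1,1]$, and sum the monomials. ∎

*Proof of Theorem 4.1.*

**Step 1. Truncation.** By Lemma 3.1, $\|f_*\|_\infty\le M$ for $(x,t)\in\Omega$, and there $f_*$ is $\lambda$-Lipschitz in $w\in\mathcal W$ with $\lambda=CR^2$. For any head bounded by $M$, the event $\|x_t\|_\infty>R$ contributes $\widetilde O(\mathfrak n^{-2})$ to the loss, by (A.1) and the choice of $C_R$. So it suffices to work on $\Omega$.

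**Step 2. Grids.** Define time levels $t_0=T_0$ and $t_{l+1}=t_l+\theta\tau_l/4$, where $\tau_l=t_l\wedge1$, and keep those with $t_l\le T$. There are $\widetilde O(1)$ levels. The *nodes* of level $l$ are the points $(x_z,t_l)$, where $x_z$ ranges over a $\theta\sqrt{\tau_l}/4$-net of $[-R,R]^{d_x}$ in the supremum norm. There are $\widetilde O(\tau_l^{-d_x/2})$ of them. Define the gate

$$
G_z(x,t)=8M\sum_{i=1}^{d_x+1}\big(|\zeta_{z,i}(x,t)|-\tfrac14\big)_+.
$$

Every $(x,t)\in\Omega$ has the following three properties.

1. Some node has $G_z=0$.
2. Every node that is not near has $G_z\ge2M$.
3. Near nodes have $\tau_l\asymp t\wedge1$, and they belong to at most $C$ levels.

Put $r_l=\varepsilon/\sqrt{\tau_l}\le1$. Since $\tau_l\in[\varepsilon,1]$ and a power function is monotone,

$$
\tau_l^{-d_x/2}r_l^{-d_y}\le\max\{\varepsilon^{-(d_x+d_y)/2},\varepsilon^{-d_y}\}=\varepsilon^{-\kappa}.\tag{B.2}
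$$

Below, each $\Phi_{z,q}$ is clipped to $[-M,M]^{d_x}$. Minima and additions of scalars act coordinatewise. A minimum of $k$ numbers is computed exactly by a ReLU network of size $O(k)$ and depth $O(\log k)$.

**Step 3. Part (a).** Let $\mathcal W_l\subseteq\mathcal W$ be an $r_l$-net for the $\ell_1$ norm, with $O(r_l^{-d_y})$ points. Following the extension formula of McShane (1934), define

$$
f(x,w,t)=M\wedge\min_l\ \min_{z\text{ of level }l}\ \min_{v\in\mathcal W_l}\big\{\Phi_{z,p(\cdot;v)}(x,t)+G_z(x,t)+\lambda\|w-v\|_1\big\}.
$$

Each coordinate is $\lambda$-Lipschitz in $w$ for the $\ell_1$ norm. Together with (B.2), this shows $f\in\mathcal F_\varepsilon$.

Let $w\in\mathcal W$. A term with a near node is at least $f_*(x,w,t)-\varepsilon$, by Lemma B.1 and the Lipschitz bound. Every other term is at least $M\ge f_*(x,w,t)$. A term with $G_z=0$ and $\|w-v\|_1\le r_l$ is at most $f_*(x,w,t)+\varepsilon+2\lambda r_l$. Hence

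$$
\|f(x,w,t)-f_*(x,w,t)\|_\infty\le\frac{C\lambda\varepsilon}{\sqrt{t\wedge1}}.
$$

Squaring and integrating gives $L^{\mathbb P}(s_{f,h_*})=\widetilde O(\varepsilon^2)$.

For the encoder, take $h^\circ(y)=1\wedge\min_v\{h_*(v)+L\|y-v\|_1\}$, where $v$ ranges over a grid of mesh $\eta$ in $[0,1]^{D_y}$. Then $h^\circ\in\mathcal H_\eta$ and $\|h^\circ-h_*\|_\infty\le2LD_y\eta$. Now (A.4) proves (a).

**Step 4. Part (b).** For each level $l$, partition $[0,1]^{d_y}$ by a shifted grid of side $r_l$. Let $\omega=\mathfrak n^{-3}$. Under a uniform random shift, $h(y)$ lies within $\omega$ of a grid hyperplane with probability at most $2d_y\omega/r_l\le C\mathfrak n^{-2}$. Fix a shift with this property at each level. Call $y$ *good* if it avoids all these strips. The other $y$ contribute $\widetilde O(\mathfrak n^{-2})$ to the loss.

For each cell $E$ with $\mathbb P(h(y)\in E)>0$, let $q^E=\mathbb E[p(\cdot|y)\mid h(y)\in E]$. This density is regular, and

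$$
\nabla\log q^E_t(x)=\mathbb E\big[\nabla\log p_t(x_t|y)\ \big|\ x_t=x,\ h(y)\in E\big].\tag{B.3}
$$

In particular its score is bounded by $M$ on $\Omega$. Define

$$
f(x,w,t)=M\wedge\min_l\ \min_{z,E\text{ of level }l}\big\{\Phi_{z,q^E}(x,t)+G_z(x,t)+2M\omega^{-1}\mathrm{dist}_{\ell_1}(w,E)\big\}.
$$

The $\ell_1$ distance to a box is a sum of ReLUs, so $f\in\mathcal F_\varepsilon^+$ by (B.2).

Let $s_*$ be the true score. Let $\bar s_l(x,y,t)=\nabla\log q_t^E(x)$, where $E$ is the cell of level $l$ containing $h(y)$. For good $y$, every term whose cell does not contain $h(y)$ is at least $M$. Properties 1 and 2 then give

$$
\|s_{f,h}-s_*\|_\infty\le\varepsilon+\max_l\|\bar s_l-s_*\|_\infty
$$

at each $(x,y,t)$ with $(x,t)\in\Omega$ and $y$ good. The maximum is over the levels with $|t-t_l|\le\theta\tau_l/2$, of which there are at most $C$.

Let $g\in\mathrm{Lip}$ and pick a point $v_E$ in each cell. By (B.3), $\bar s_l$ is the best mean-square predictor of $s_*$ from $x_t$ and the cell. Comparing it with the predictor $g(x_t,v_E,t)$ gives, for each $t$,

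$$
\mathbb E\big[\|\bar s_l-s_*\|^2\,\mathbf 1\{\|x_t\|_\infty\le R\}\big]\le2\,\mathbb E\|s_{g,h}-s_*\|^2+2\gamma^2r_l^2.
$$

Sum over the relevant levels, where $r_l^2\le C\varepsilon^2/(t\wedge1)$, and integrate in $t$. This yields $L^{\mathbb P}(s_{f,h})\le CL^{\mathbb P}(s_{g,h})+\widetilde O(\varepsilon^2)$. ∎

### B.2 Proofs of the Upper Bounds

**Lemma B.2.** For $s=s_{f,h}$ with $f\in\mathcal F^+_\varepsilon$,

$$
\mathrm{Err}\le C(T_0+e^{-T})+L^{\mathbb P^0}(s)^{1/2}.
$$

If $f\in\mathcal F_\varepsilon$, the law generated by $f(\cdot,w,\cdot)$ is $\Gamma$-Lipschitz in $w$, from the supremum norm to TV.

*Proof.* Fix $y$ and write $p=p(\cdot|y)$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. For a smooth compactly supported $\psi$ with $|\psi|\le1$, integration by parts gives

$$
\int\psi\,(p_{T_0}-p)\,dx=\int_0^{T_0}\!\!\int(P_t\psi)\,\nabla\!\cdot(\nabla p+xp)\,dx\,dt.
$$

Assumption 3.3 gives $|\nabla\cdot(\nabla p+xp)|\le C(1+\|x\|^2)p$. Hence $\mathrm{TV}(p_{T_0},p)\le CT_0$. Convexity of KL gives $\mathrm{KL}(p_T\|\varphi)\le Ce^{-2T}$, so the initialization costs at most $Ce^{-T}$ in TV.

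We use Girsanov's theorem in the following form. Take two diffusions with the same initial law, noise $\sqrt2\,dW_t$, and locally Lipschitz drifts $b_1,b_2$ of linear growth. The KL divergence between their laws is at most $\frac14\int\mathbb E\|b_1-b_2\|^2dt$, with the expectation under the first.

Apply this to the true and fitted reverse processes, both started from $p_T$. Pinsker's inequality, followed by Jensen's inequality in $y$, proves the first claim. For the processes driven by $f(\cdot,w,\cdot)$ and $f(\cdot,w',\cdot)$, the divergence is at most $\gamma^2T\|w-w'\|_\infty^2$. This proves the second claim. ∎

*Proof of Theorem 4.2 and Remark 1.* Note that $\rho(u)^{-\kappa}/u=\rho(u)^2$. Theorem 4.1(a) and Proposition 3.2(b) give, with probability at least $1-\delta$,

$$
\frac1K\sum_k\mathcal L_{\mathcal F}(\mathbb P^k,\widehat h)=\widetilde O(\rho(n)^2+\eta^2).
$$

Since $\mathcal L_{\rm Lip}\le\mathcal L_{\mathcal G}\le\mathcal L_{\mathcal F}$, Theorem 4.1(b) and diversity give

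$$
\mathcal L_{\mathcal F^0}(\mathbb P^0,\widehat h)\le C\mathcal L_{\mathcal G}(\mathbb P^0,\widehat h)+\widetilde O(\rho(N)^2)=\widetilde O\Big(\frac{\rho(n)^2+\eta^2}\nu+\Delta+\rho(N)^2\Big).
$$

Proposition 3.2(a) and Lemma B.2 finish the proof, because $\rho(N)\le\rho(m)+\nu^{-1/2}\rho(n)$.

The target-only bound follows from Theorem 4.1(a), Proposition 3.2(b) with one task, and Lemma B.2.

For Remark 1, the source error is $\widetilde O(\varepsilon^2+\eta^2)$, and diversity bounds $\mathcal L_{\mathcal F^0}(\mathbb P^0,\widehat h)$ directly. The fine-tuning term satisfies $\varepsilon^{-\kappa}/m\le\varepsilon^2/\nu$. ∎

*Proof of Theorem 4.3.* For (a), Theorem 4.1(a), Proposition 3.2(b) and Jensen's inequality give, with probability at least $1-\delta/2$,

$$
\frac1K\sum_k\mathcal L_{\mathcal F}(\mathbb P^k,\widehat h)^{1/2}=\widetilde O(\rho(N)+\eta).
$$

Proposition 3.2(a), Lemma B.2 and the bound $\mathrm{Err}\le1$ give

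$$
\mathbb E_0\,\mathrm{Err}\le\sqrt3\ \mathbb E_{\mathbb P\sim\mathbb P_{\rm meta}}\big[1\wedge\mathcal L_{\mathcal F}(\mathbb P,\widehat h)^{1/2}\big]+\widetilde O(\rho(N)).
$$

Now apply Proposition 3.3. The number $\eta$ is a weighted geometric mean of $N^{-1/2}$ and $K^{-1/D_y}$, so $\eta\le\rho(N)+K^{-1/D_y}$.

For (b), apply Proposition 3.4 with $a=\widetilde O(\rho(N)^2+\eta^2)$ from Theorem 4.1(a), and then Lemma B.2. ∎

### B.3 Proofs of the Lower Bounds

It suffices to prove each term of a lower bound separately. We use the following form of Assouad's lemma.

**Lemma B.3.** Consider target tasks indexed by $\xi\in\{\pm1\}^I$, with a common marginal $\mu$ of $y$. Suppose there are disjoint sets $A_i$ of pairs $(x,y)$ on which the conditional density equals $p_i^+$ or $p_i^-$ according to $\xi_i$. Suppose also that flipping one sign changes the law of the data by at most $1/2$ in KL. Then, for uniform $\xi$, every estimator has

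$$
\mathbb E\,\mathrm{Err}\ge\frac18\sum_i\delta_i,\qquad \delta_i=\int_{A_i}|p_i^+-p_i^-|\,dx\,d\mu(y).
$$

*Proof.* Twice the error is at least the sum of the $L^1$ errors on the sets $A_i$. On $A_i$, the errors of any estimate against the two alternatives sum to at least $\delta_i$. Given the other signs, the two data laws have TV distance at most $1/2$, by Pinsker's inequality. The expected error on $A_i$ is therefore at least $\delta_i/4$. ∎

We also use that the densities $\varphi(x-a(w)e_1)$ satisfy Assumptions 3.1 and 3.3 whenever $a$ is 3-Lipschitz and $|a|\le1$.

*Proof of Theorem 4.4.*

**Step 1. Hard heads.** Let $y$ be uniform and $h_*(y)=(y_1,\dots,y_{d_y})$. Fix nonzero smooth functions $\psi$ and $\chi$, compactly supported in $(0,1)^{d_x}$ and $(0,1)^{d_y}$ respectively, with $\int\psi=0$. Let $r\le s$ be reciprocals of positive integers. Tile the two unit cubes by cubes of sides $s$ and $r$, with lower corners $x_i$ and $w_j$. Define $p_\xi(x;w)=\varphi(x)(1+u_\xi(x,w))$, where

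$$
u_\xi(x,w)=\frac{c_0sr}{\varphi(x)}\sum_{i,j}\xi_{ij}\,\psi\Big(\frac{x-x_i}s\Big)\chi\Big(\frac{w-w_j}r\Big).
$$

The functions $u_\xi$, $\nabla_xu_\xi$, $\nabla_wu_\xi$, $\nabla_x^2u_\xi$ and $\nabla_w\nabla_xu_\xi$ are all bounded by $Cc_0$. For small $c_0$, each $p_\xi$ is thus a density satisfying the assumptions.

Bounding KL by $\chi^2$, one flip changes the law of $m$ samples by at most $Cc_0^2m(sr)^2s^{d_x}r^{d_y}$. This is at most $1/2$ for each of the choices

$$
s=r=1/\lceil m^{1/(d_x+d_y+4)}\rceil\qquad\text{and}\qquad s=1,\quad r=1/\lceil m^{1/(d_y+2)}\rceil.
$$

If the source data are independent of the target's $\xi$, Lemma B.3 gives error at least $csr$. The better choice gives $c\rho(m)$. Taking $\mathbb P_{\rm meta}$ uniform on these tasks proves the first term of (b).

**Step 2. Diverse sources for the hard heads.** For $j\le d_y$, let $\mathbb S^j$ be the task with $y$ uniform and $x|y\sim\mathcal N(y_je_1,I)$. Its score is $-x+e^{-t}y_je_1$. Let the sources cycle through these tasks, so that each occurs at least $K/(2d_y)$ times. We show that they are $(1,0)$-diverse over every target of Step 1.

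Fix a measurable $h$ and heads $g^j\in\mathrm{Lip}$ with finite loss on $\mathbb S^j$. Let $\Psi_j(v)$ be the projection onto $[0,1]$ of

$$
\int_1^2\!\int_{[0,1]^{d_x}}e^t\big(g^j_1(x,v,t)+x_1\big)\,dx\,dt.
$$

The map $\Psi=(\Psi_j)_j$ is $e^2\gamma$-Lipschitz in the supremum norm. The density $p_t(x|y)$ of $\mathbb S^j$ is bounded below on the unit cube, so Jensen's inequality gives

$$
\mathbb E|\Psi_j(h(y))-y_j|^2\le CL^{\mathbb S^j}(s_{g^j,h}).
$$

For the target, $p_t=\varphi\,(1+P_tu_\xi)$, so its score is

$$
f_*(x,w,t)=-x+e^{-t}\,\frac{P_t\nabla_xu_\xi}{1+P_tu_\xi}.
$$

This is $Cc_0e^{-t}$-Lipschitz in $w$. For small $c_0$, the head $g(x,v,t)=f_*(x,\Psi(v),t)$ therefore lies in $\mathrm{Lip}$, and

$$
L^{\mathbb P^0}(s_{g,h})\le Cc_0^2\sum_jL^{\mathbb S^j}(s_{g^j,h})\le\frac1{2d_y}\sum_jL^{\mathbb S^j}(s_{g^j,h}).
$$

Taking infima over the $g^j$ gives $(1,0)$-diversity. This proves the first term of (a).

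**Step 3. Hard encoders.** Divide $[0,1]$ into $Q$ equal intervals with midpoints $z_1,\dots,z_Q$. Choose a smooth staircase $\varsigma:[0,1]\to[z_1,z_Q]$ with $0\le\varsigma'\le3$ that equals $z_a$ within distance $1/(4Q)$ of $z_a$.

Divide $[0,1]^{D_y}$ into cubes indexed by $i\in\{1,\dots,Q\}^{D_y}$. The *core* of a cube is the concentric cube of half the side. Let $\mu_i$ be a smooth probability density on core $i$. Let $b_i$ be a smooth function with values in $[0,1]$, supported inside cube $i$ and equal to 1 on its core, with $\|\nabla b_i\|\le CQ$. Put $\beta=c_1/Q$ for a small constant $c_1\le1/4$, and define

$$
h_\xi(y)=\big(\varsigma(y_1),\dots,\varsigma(y_{d_y})\big)+\beta\sum_i\xi_ib_i(y)\,e_1.
$$

This map is 4-Lipschitz and takes values in $[0,1]^{d_y}$. For a set $I$ of cubes, let $\mu_I=|I|^{-1}\sum_{i\in I}\mu_i$, and let $\mu$ be this mixture over all cubes. We use two kinds of task with encoder $h_*=h_\xi$.

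- The *probe* on $I$ has $y\sim\mu_I$ and $p(x;w)=\varphi(x-(w_1-\varsigma(w_1))e_1)$. On core $i$, its mean is $\beta\xi_ie_1$.
- The $j$th *anchor*, for $j\le d_y$, has $y\sim\mu$ and $p(x;w)=\varphi(x-\varsigma(w_j)e_1)$. On core $i$, its mean is $z_{i_j}e_1$. Its law does not depend on $\xi$.

Let $\varrho=\mathrm{TV}(\mathcal N(\beta,1),\mathcal N(-\beta,1))\ge c/Q$. Flipping one sign in $I$ changes the law of $u$ samples from the probe on $I$ by $2u\beta^2/|I|$ in KL. Lemma B.3 therefore gives the following fact.

(∗) *If the data depend on $(\xi_i)_{i\in I}$ only through $u\le4Q^2|I|$ samples from the probe on $I$, then the error on that probe, averaged over $\xi$, is at least $\varrho/4$.*

**Step 4. The remaining terms of (a).** First let every task be the probe on all cubes, with $Q=\lceil(nK)^{1/(D_y+2)}\rceil$. Identical tasks are $(1,0)$-diverse, and there are $nK+m\le2nK$ samples. So (∗) gives the second term.

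Next let $\Delta>0$ and $Q=\lceil m^{1/(D_y+2)}\vee\Delta^{-1/2}\rceil$. Keep the probe on all cubes as the target. Let the sources have $y\sim\mu$ and $x\sim\mathcal N(0,I)$ independently. The head $g(x,w,t)=-x$ has target loss at most $\beta^2\le\Delta$ for every encoder, so the tasks are $(1,\Delta)$-diverse. Now (∗) with $u=m$ gives the third term.

**Step 5. The second term of (b).** Take $Q=\lceil(mK)^{1/(D_y+2)}\rceil$. If $Q^{D_y}<2K$, then $Q^2>m/2$. In that case $(mK)^{-1/(D_y+2)}\le2/Q\le C\rho(m)$, and Step 1 suffices.

Otherwise, choose $2K$ disjoint sets $I$, each with at least $Q^{D_y}/(4K)$ cubes. For each $\xi$, let $\mathbb P_{\rm meta}$ be uniform on their probes. With probability at least $1/2$, the target's set differs from those of all sources. Condition on any such draw of the sets. Since $m\le4Q^2|I|$, fact (∗) gives error at least $c/Q$ on average over $\xi$, and hence for some $\xi$.

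**Step 6. Part (c).** The anchors will force a frozen encoder to separate the values of $(i_1,\dots,i_{d_y})$. This leaves too little room to separate the cubes of an unseen probe.

Partition $[0,1]^{d_y}$ into boxes of side at most $\varrho/(32d_y\Gamma')$. This needs at most $VQ^{d_y}$ boxes, where $V=\lceil C(\Gamma')^{d_y}\rceil$ does not depend on $Q$. Choose

$$
q=64V,\qquad Q=q\lceil(8K)^{1/D_y}\rceil.
$$

Call $a=(i_1,\dots,i_{d_y})$ the *address* of cube $i$. Split the cubes into groups of $q$ that are consecutive in the last coordinate. Since $D_y>d_y$, each group has one address. There are at least $8K$ groups, equally many per address.

For each $\xi$, let $\mathbb P_{\rm meta}$ draw a uniform anchor with probability $1/2$, and otherwise the probe on a uniform group. Take $\xi$ uniform. Condition on the labels of the source tasks, their samples and the map $\widehat h$. At most $1/8$ of the groups have been drawn, and the signs in all other groups remain independent and uniform. Let $E(y)$ be the box containing $\widehat h(y)$.

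In each task, the possible conditional laws are $\varrho$-separated in TV. Suppose a $\Gamma'$-Lipschitz $\widehat\pi$ has error $\mathrm{Err}$ on the task. Label each box by the possible law closest to $\widehat\pi$ at the center of the box. When the label of $E(y)$ is wrong, the value of $\widehat\pi$ at that center is at least $\varrho/2$ away from the true law. Markov's inequality gives

$$
\Pr_y\big(\text{the label of }E(y)\text{ is wrong}\big)\le\frac{2\,\mathrm{Err}}\varrho+\frac1{16d_y}.\tag{B.4}
$$

*Case 1.* For some $j\le d_y$, every function of $E(y)$ mispredicts $i_j$ with $\mu$-probability above $1/(4d_y)$. By (B.4), the error on the $j$th anchor is at least $3\varrho/(32d_y)$. This anchor is the target with probability $1/(2d_y)$.

*Case 2.* Otherwise, some function $\widehat a$ of $E(y)$ predicts the whole address with error probability at most $1/4$. This function depends only on $\widehat h$. Let $\mathcal B_a$ be the set of boxes with $\widehat a=a$. The average of $|\mathcal B_a|$ over addresses is at most $V$.

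Put $\omega_i(E)=\mu_i\{y:E(y)=E\}$. For a group $I$ with address $a$, put $d_I=\mu_I\{y:E(y)\notin\mathcal B_a\}$. The average of $d_I$ over groups is at most $1/4$. Let $\mathrm{err}_I$ be the smallest error probability under $\mu_I$ of a function of $E(y)$ that predicts $\xi_i$. The function may depend on $\xi$. Then

$$
1-2\,\mathrm{err}_I=\frac1q\sum_E\Big|\sum_{i\in I}\omega_i(E)\xi_i\Big|\le d_I+\frac1q\sum_{E\in\mathcal B_a}\Big|\sum_{i\in I}\omega_i(E)\xi_i\Big|.
$$

Suppose $I$ was not drawn as a source. By Cauchy–Schwarz and $\sum_E\omega_i(E)^2\le1$, the last term has expectation at most

$$
\frac1q\sum_{E\in\mathcal B_a}\Big(\sum_{i\in I}\omega_i(E)^2\Big)^{1/2}\le\sqrt{|\mathcal B_a|/q}.
$$

For the groups that were drawn, bound $1-2\,\mathrm{err}_I$ by 1. Averaging over all groups gives

$$
\mathbb E[1-2\,\mathrm{err}_I]\le\frac18+\frac14+\sqrt{V/q}=\frac12.
$$

Thus $\mathbb E\,\mathrm{err}_I\ge1/4$. By (B.4), the expected error on a probe is at least $3\varrho/32$.

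In both cases the conditional expected error is at least $c\varrho\ge c(\Gamma')^{-d_y}K^{-1/D_y}$. The same bound holds on average over $\xi$, and hence for some $\xi$. ∎
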